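# Calculation of the Chebyshev Center in $\mathbb R^n$ from an Order-Optimal Number of Values of the Supporting Function

Claude

*Autonomous unpublished manuscript*

We consider a convex compact set in $\mathbb R^n$ given by exact values of its supporting function. We construct adaptively a grid on which a linear programming problem gives the Chebyshev center with error at most $\varepsilon$ times the Chebyshev radius. For fixed $n$ and small $\varepsilon$ the grid has $O(\varepsilon^{-1/2})$ elements if $n=2$, $O(\varepsilon^{-1}\log\frac1\varepsilon)$ if $n=3$, and $O(\varepsilon^{-(n-2)})$ if $n\ge4$. In the worst case no method, even a randomized one, can use a smaller order of values. For directions chosen in advance the optimal order is $\varepsilon^{-(n-1)}$.

*Keywords:* Chebyshev center, supporting function, linear programming, adaptive grid, oracle complexity.

*2020 Mathematics Subject Classification:* Primary 52A20, 52A27; secondary 90C05, 90C60.

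## 1. Introduction and main notations

Throughout, $n\ge2$, and $(\cdot,\cdot)$ and $\|\cdot\|$ are the Euclidean inner product and norm in $\mathbb R^n$. We write $S$ for the unit sphere, $B_r(a)$ for the closed ball with center $a$ and radius $r\ge0$, and $h$ for the Hausdorff distance. The notation $a\lesssim b$ means that $a\le\kappa^nb$ with an absolute constant $\kappa$, and $a\asymp b$ means that $a\lesssim b\lesssim a$.

The letter $A$ always denotes a convex compact set with more than one point, and $f(p)=\max_{a\in A}(p,a)$ is its supporting function. The convex function

$$F(x)=\max_{a\in A}\|a-x\|=\max_{p\in S}\bigl(f(p)-(p,x)\bigr)$$

has a unique minimizer $c=C(A)$, the *Chebyshev center*. Its minimum $R=R(A)$ is the *Chebyshev radius*. Put $D_A=A\cap\partial B_R(c)$. For $\delta\ge0$ let $\mathcal K_\delta$ be the class of sets $A$ with

$$B_{\delta R}(c)\subset\operatorname{co}D_A .$$

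By Proposition 1.1 below, every $A$ belongs to $\mathcal K_0$.

By a *grid* we mean a finite set $\mathbb G\subset S$ whose covering radius $\theta=\max_{p\in S}\min_{q\in\mathbb G}\angle(p,q)$ is less than $\pi/2$. Balashov [5] proposed to approximate $C(A)$ by solving the linear programming problem

$$r\to\min,\qquad r+(p,x)\ge f(p),\quad p\in\mathbb G. \tag{1}$$

This amounts to minimizing $F_{\mathbb G}(x)=\max_{p\in\mathbb G}(f(p)-(p,x))$. Denote the minimum by $R_{\mathbb G}$ and the set of minimizers by $C_{\mathbb G}(A)$. In [5] this set is written $C_M(\hat A)$, where

$$\hat A=\{x\mid (p,x)\le f(p),\ p\in\mathbb G\}.$$

A grid has *step* $\Delta\in(0,\frac12)$ if each unit vector is a positive combination of grid vectors whose pairwise distances are less than $\Delta$. For such grids the main result of [5], Theorem 3.2, states that

$$h(C_{\mathbb G}(A),C(A))\le\sqrt{2R\xi+\xi^2},\qquad \xi=h(A,\hat A)+\frac{(R+h(A,\hat A))\Delta^2}{1-\frac12\Delta^2}. \tag{2}$$

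For $A\in\mathcal K_\delta$ with $\delta>0$, Theorem 3.3 of [5] gives the bound $\xi/\delta$. In general $h(A,\hat A)$ is only of order $R\Delta$, see [10, Section 2.2]. Thus (2) guarantees the error $\varepsilon R$ with about $\varepsilon^{-2(n-1)}$ directions, and with about $\varepsilon^{-(n-1)}$ directions in the most favorable case $\hat A=A$.

The grid method was extended in [7] to covering by homothets of a convex set, again with estimates in terms of the Hausdorff distance; see also [6]. Arkhipov [2] gave an iterative algorithm for that problem which converges superlinearly under additional conditions on the sets. Approximation of radii from oracles is studied in [9].

We determine how many values of $f$ are needed to find the center with error $\varepsilon R$. Put

$$\gamma=\max\{\varepsilon,\delta\},\qquad
\Phi_n(\varepsilon,\delta)=\begin{cases}
\varepsilon^{-1/2}, & n=2,\\[2pt]
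\varepsilon^{-1}\log(1/\gamma), & n=3,\\[2pt]
\varepsilon^{-(n-1)/2}\,\gamma^{-(n-3)/2}, & n\ge4.
\end{cases} \tag{3}$$

For $0<\varepsilon\le\frac1{200}$ and $0\le\delta\le\frac1{200}$ we prove that the optimal worst-case number of values on $\mathcal K_\delta$ is $\asymp\Phi_n(\varepsilon,\delta)$. It is attained by problem (1) on an adaptive grid (Theorem 3.3), and the lower estimate holds for all methods (Theorem 4.2). For directions fixed in advance the optimal number is $\asymp(\varepsilon\gamma)^{-(n-1)/2}$. In particular, for arbitrary sets and $n\ge4$, the exponent $2n-2$ given by (2) drops to $n-2$, which no fixed grid can reach. We count only evaluations of $f$, assumed exact, and claim no optimality for the remaining arithmetic work.

We shall use two classical facts, see [8].

**Proposition 1.1.** (a) *A ball $B_r(x)\supset A$ coincides with $B_{R(A)}(C(A))$ if and only if $x\in\operatorname{co}(A\cap\partial B_r(x))$.*

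(b) (Minkowski, Radon) *If $Y\subset\mathbb R^n$ is a convex compact set with nonempty interior and centroid $z$, then*

$$\max_{y\in Y}(p,z-y)\ge\frac1{n+1}\max_{y,y'\in Y}(p,y-y')\qquad\text{for all }p\in S.$$

## 2. Approximation on a fixed grid

Let $\sigma$ be the rotation invariant probability measure on $S$, and put $U(q,r)=S\cap B_r(q)$. With respect to $\sigma$, the angle $\varphi$ to a fixed unit vector has density $\omega_n\sin^{n-2}\varphi$ on $[0,\pi]$, where $\omega_n\asymp1$. Hence for $q,v\in S$

$$\sigma(U(q,r))\asymp r^{n-1}\quad(0<r\le1),\qquad \sigma\{p\mid |(p,v)|\le w\}\lesssim w\quad(w>0), \tag{4}$$

and the density of $(p,v)$ is $\asymp1$ on $[-\frac34,\frac34]$.

For $j\ge1$ put $\tau_j=2^{-j}$ and fix a maximal set $\mathbb E_j\subset S$ with pairwise distances greater than $\tau_j$. Every unit vector is within distance $\tau_j$ of $\mathbb E_j$. The caps $U(q,\tau_j/2)$, $q\in\mathbb E_j$, are disjoint, so (4) gives

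$$\#\{q\in\mathbb E_j\mid |(q,v)|\le w\}\lesssim\min\{1,w+\tau_j\}\,\tau_j^{1-n}. \tag{5}$$

The next lemma is standard in substance. Part (a) with $\delta=0$ is familiar from the theory of core-sets [4], and part (b) from approximate farthest neighbor search [1].

**Lemma 2.1.** (a) *If $A\in\mathcal K_\delta$, then for all $x\in\mathbb R^n$*

$$F(x)^2\ge R^2+\|x-c\|^2+2\delta R\|x-c\|.$$

(b) *For each $y\in\mathbb R^n$ there is $p_y\in S$ such that for all $q\in S$*

$$f(q)-(q,y)\ge F(y)\,(q,p_y)=F(y)\bigl(1-\tfrac12\|q-p_y\|^2\bigr).$$

*Proof.* (a) For $d\in D_A$ we have $\|d-x\|^2=R^2+\|x-c\|^2+2(d-c,c-x)$. The maximum of the last inner product over $D_A$ equals its maximum over $\operatorname{co}D_A$, which is at least $\delta R\|x-c\|$.

(b) Let $a\in A$ be a farthest point from $y$ and put $p_y=(a-y)/F(y)$. Then use $f(q)\ge(q,a)$. $\square$

By part (b), for a grid with covering radius $\theta$,

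$$F\cos\theta\le F_{\mathbb G}\le F. \tag{6}$$

In particular, $C_{\mathbb G}(A)$ is nonempty and compact. The lemma already removes $h(A,\hat A)$ from both estimates of [5].

**Theorem 2.2.** *Let $A\in\mathcal K_\delta$, $\delta\ge0$, and let $\mathbb G$ be a grid with covering radius $\theta$. Then*

$$h(C_{\mathbb G}(A),C(A))\le R\Bigl(\sqrt{\delta^2+\tan^2\theta}-\delta\Bigr). \tag{7}$$

*If $\mathbb G$ has step $\Delta$, then $\tan^2\theta\le\Delta^2/(2-\Delta^2)$.*

*Proof.* For $x\in C_{\mathbb G}(A)$, (6) gives $F(x)\le R_{\mathbb G}/\cos\theta\le R/\cos\theta$. By Lemma 2.1(a), the number $d=\|x-c\|/R$ satisfies $d^2+2\delta d\le\tan^2\theta$. This is (7).

Now let $p=\sum\alpha_iq_i$ be a unit vector, where $\alpha_i>0$, $q_i\in\mathbb G$ and $\|q_i-q_l\|<\Delta$. Then

$$(1-\tfrac12\Delta^2)\Bigl(\sum\alpha_i\Bigr)^2\le\|p\|^2=1\le\max_i(p,q_i)\sum\alpha_i .$$

Hence $\cos\theta\ge\sqrt{1-\Delta^2/2}$. $\square$

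The right side of (7) is at most $R\tan\theta$, and at most $R\tan^2\theta/(2\delta)$ if $\delta>0$. The first bound is attained in the setting of [5, Example 3.5]. There $A$ is the segment with endpoints $(0,\pm1)$, and $\mathbb G$ consists of $4m$ equally spaced directions including the coordinate ones. We have $\theta=\pi/(4m)$, $R_{\mathbb G}=1$ and $(\tan\theta,0)\in C_{\mathbb G}(A)$.

**Corollary 2.3.** *For $0<\varepsilon\le\frac12$ and $0\le\delta\le\frac12$ there is a grid $\mathbb G$ with $\#\mathbb G\lesssim(\varepsilon\gamma)^{-(n-1)/2}$ such that $h(C_{\mathbb G}(A),C(A))\le\varepsilon R(A)$ for all $A\in\mathcal K_\delta$.*

*Proof.* Take $\mathbb G=\mathbb E_j$ with $\frac14\sqrt{\varepsilon\gamma}<\tau_j\le\frac12\sqrt{\varepsilon\gamma}$. Then $\sin\theta\le\tau_j$ and $\cos\theta\ge\frac78$, so $\tan^2\theta\le\varepsilon\gamma\le\varepsilon^2+2\delta\varepsilon$. Apply (7), and (5) with $w=1$. $\square$

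## 3. The distance between $C(A)$ and $C_{\mathbb G}(A)$ for an adaptive grid

Consider the convex compact sets

$$L(\eta)=\{x\mid F(x)\le R+\eta\},\qquad\eta>0.$$

Since $F$ is 1-Lipschitz, $B_\eta(c)\subset L(\eta)$.

We approximate $L(\eta)$ for decreasing $\eta$ by sublevel sets of $F_{\mathbb G}$. Near a direction $p$, the squared step of the grid will be proportional to the width of the current sublevel set in that direction. As long as the center is not located, this set contains a long segment. A very fine grid is then needed only in a thin band orthogonal to the segment.

Sublevel sets of a polyhedral lower model are the basis of level methods [11], and refinement of nets is usual in global optimization, see e.g. [3]. The additional ingredient here is the choice of the step by the width, which leads to the cancellation in (12).

**Algorithm 3.1.** Given $\varepsilon$, put $\mathbb G_0=\mathbb E_1$, $\rho=R_{\mathbb G_0}$, $\eta_k=2^{-k}\rho$ and $\lambda=\frac1{17}$. Stage $k=0,1,\dots$ is as follows.

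1. Evaluate $f$ at the new points of $\mathbb G_k$ and solve (1). Write $F_k=F_{\mathbb G_k}$ and $r_k=R_{\mathbb G_k}$. Define the polytopes
$$X_k=\{x\mid F_k(x)\le r_k+\tfrac12\eta_k\},\qquad Y_0=X_0,\qquad Y_k=(1-\lambda)X_k+\lambda z_{k-1}\quad(k\ge1).$$

2. If $\operatorname{diam}X_k\le\varepsilon\rho$, stop and return $\mathbb G=\mathbb G_k$.

3. Let $z_k$ be the centroid of $Y_k$ and put $s_k(p)=\max_{y\in Y_k}(p,z_k-y)\ge0$. Call a pair $(j,q)$, where $j\ge1$ and $q\in\mathbb E_j$, *coarse at stage $k$* if
$$\rho\tau_j^2>\lambda\,(s_k(q)+\eta_k). \tag{8}$$

4. Obtain $\mathbb G_{k+1}$ by adding to $\mathbb G_k$ the sets $\mathbb E_{j+1}\cap U(q,3\tau_{j+1})$ for all coarse pairs $(j,q)$.

All the grids contain $\mathbb E_1$. Hence by (6)

$$\tfrac78F\le F_k\le F,\qquad 0<\tfrac78R\le\rho\le R. \tag{9}$$

In particular, the sets $X_k$ are bounded, and each stage has finitely many coarse pairs. The algorithm uses neither $\delta$ nor any a priori bound on $A$.

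**Lemma 3.2.** *At every stage $k$ reached by the algorithm we have $F\le2\rho$ on $Y_k$ and*

$$R-\tfrac14\eta_k\le r_k\le R,\qquad L(\tfrac14\eta_k)\subset X_k,\qquad Y_k\subset L(\eta_k).$$

*In particular, $X_k$ and $Y_k$ have nonempty interior.*

*Proof.* The inequality $r_k\le R$ follows from (9). On $X_k$ we have

$$F\le\tfrac87F_k\le\tfrac87\bigl(\tfrac87+\tfrac12\bigr)\rho<2\rho.$$

Since $z_{k-1}\in Y_{k-1}$, convexity and induction give $F\le2\rho$ on $Y_k$. The inclusion $L(\frac14\eta_k)\subset X_k$ follows from $F_k\le F$ and the lower bound for $r_k$. It remains to prove this lower bound and the inclusion $Y_k\subset L(\eta_k)$. We use induction.

For $k=0$ we have $R-r_0\le\rho/7\le\eta_0/4$, and $F\le2\rho\le R+\eta_0$ on $Y_0$.

Suppose that the claims hold at stage $k$ and the algorithm does not stop there. For $q\in S$ and $y\in Y_k$ we have $f(q)-(q,y)\le R+\eta_k$. Choosing $y$ at which $s_k(q)$ is attained, we get

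$$f(q)-(q,z_k)\le R+\eta_k-s_k(q)\qquad\text{for all }q\in S. \tag{10}$$

Next we claim that for every $p\in S$ there is $q\in\mathbb G_{k+1}$ with

$$\rho\|q-p\|^2\le\lambda\,(s_k(q)+\eta_k). \tag{11}$$

Indeed, for each $j$ choose $q_j\in\mathbb E_j$ with $\|q_j-p\|\le\tau_j$. Take the least $j$ for which $(j,q_j)$ is not coarse. Then $q=q_j$ satisfies (11). If $j=1$, then $q_j\in\mathbb G_0$. If $j>1$, then $(j-1,q_{j-1})$ is coarse and $\|q_j-q_{j-1}\|\le3\tau_j$, so $q_j\in\mathbb G_{k+1}$ by step 4.

Now take $x\in X_{k+1}$ and put $y=(1-\lambda)x+\lambda z_k\in Y_{k+1}$. Choose $q\in\mathbb G_{k+1}$ by (11) for $p=p_y$. Using Lemma 2.1(b) with $F(y)\le2\rho$, and then (10) and (11), we obtain

$$\begin{aligned}
F(y)&\le f(q)-(q,y)+\rho\|q-p_y\|^2\\
&\le(1-\lambda)F_{k+1}(x)+\lambda\bigl(R+\eta_k-s_k(q)\bigr)+\lambda\bigl(s_k(q)+\eta_k\bigr)\\
&=(1-\lambda)F_{k+1}(x)+\lambda R+2\lambda\eta_k .
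\end{aligned} \tag{12}$$

Since $\lambda=\frac1{17}$ and $\eta_k=2\eta_{k+1}$, this means that

$$0\le F(y)-R\le\tfrac{16}{17}\bigl(F_{k+1}(x)-R+\tfrac14\eta_{k+1}\bigr).$$

Taking for $x$ a minimizer of $F_{k+1}$ gives $r_{k+1}\ge R-\frac14\eta_{k+1}$. For arbitrary $x\in X_{k+1}$ the last bracket is at most $\frac34\eta_{k+1}$, so $y\in L(\eta_{k+1})$. $\square$

**Theorem 3.3.** *Let $0<\varepsilon\le\frac12$, $0\le\delta\le\frac12$ and $A\in\mathcal K_\delta$ (for $\delta=0$ the set $A$ is arbitrary). Algorithm 3.1 stops after at most $2+\log_2\frac{36}{\varepsilon\gamma}$ stages. It evaluates $f$ only on the returned grid $\mathbb G$, and*

$$h(C_{\mathbb G}(A),C(A))\le\varepsilon R(A),\qquad 0\le R(A)-R_{\mathbb G}\le\tfrac12\varepsilon R(A),\qquad \#\mathbb G\lesssim\Phi_n(\varepsilon,\delta).$$

*Proof.* *Termination.* Suppose that the algorithm does not stop at stage $m$. Then $\operatorname{diam}Y_m>\frac{16}{17}\varepsilon\rho$. By Lemma 3.2, $L(\eta_m)$ contains a segment $I$ of length $\frac23\varepsilon\rho$. One of its endpoints is at distance at least $\frac13\varepsilon\rho$ from $c$. Lemma 2.1(a) and (9) give

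$$4\rho\eta_m\ge(R+\eta_m)^2-R^2\ge\tfrac19\varepsilon^2\rho^2+\tfrac23\delta\varepsilon\rho^2\ge\tfrac19\varepsilon\gamma\rho^2 .$$

Thus

$$\eta_m\ge\tfrac1{36}\,\varepsilon\gamma\rho. \tag{13}$$

Hence $m\le\log_2\frac{36}{\varepsilon\gamma}$, which gives the bound on the number of stages.

*Accuracy.* Let $k$ be the final stage. The set $X_k$ contains $C_{\mathbb G}(A)$ and, by Lemma 3.2, the ball $B_{\eta_k/4}(c)$. Its diameter is at most $\varepsilon\rho\le\varepsilon R$. This proves the estimate for the center. It also gives $R-r_k\le\frac14\eta_k\le\frac12\varepsilon R$.

*Size of the grid.* If the algorithm stops at stage 0, then $\#\mathbb G=\#\mathbb E_1\lesssim1$. Otherwise let $m$ be the last stage at which it does not stop. Let $I\subset L(\eta_m)$ be the segment found above and $v\in S$ its direction. We show that this one vector controls all stages.

For $k\le m$ we have $I\subset L(\eta_k)$. By convexity of $F$ and Lemma 3.2,

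$$\tfrac34c+\tfrac14I\subset L(\tfrac14\eta_k)\subset X_k .$$

Hence $Y_k$ contains a segment parallel to $v$ of length $\frac{16}{17}\cdot\frac16\varepsilon\rho>\frac17\varepsilon\rho$. By Proposition 1.1(b),

$$s_k(q)\ge\frac{\varepsilon\rho\,|(q,v)|}{7(n+1)}\qquad(q\in S,\ k\le m). \tag{14}$$

Suppose that $(j,q)$ is coarse at some stage $k\le m$. From (8), (13) and (14) we get

$$\tau_j>\frac{\sqrt{\varepsilon\gamma}}{25},\qquad |(q,v)|\le119(n+1)\frac{\tau_j^2}{\varepsilon}.$$

Since $\gamma\ge\varepsilon$, the first inequality implies $\tau_j\le25\tau_j^2/\varepsilon$. By (5), for a given $j$ the number of pairs $(j,q)$ that are coarse at one or more stages is therefore

$$\lesssim\min\{1,\tau_j^2/\varepsilon\}\,\tau_j^{1-n}.$$

The set added for a pair $(j,q)$ in step 4 does not depend on $k$. It has at most $7^n$ points, because the balls of radius $\frac12\tau_{j+1}$ around them are disjoint and lie in a ball of radius $\frac72\tau_{j+1}$. Consequently

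$$\#\mathbb G\lesssim1+\sum_{\tau_j\ge\sqrt\varepsilon}\tau_j^{1-n}+\frac1\varepsilon\sum_{\sqrt{\varepsilon\gamma}/25<\tau_j<\sqrt\varepsilon}\tau_j^{3-n}.$$

The first sum is at most $2\varepsilon^{-(n-1)/2}$. The second sum is at most

- $2\sqrt\varepsilon$ if $n=2$,
- $1+\log_2(25/\sqrt\gamma)$ if $n=3$,
- $2\cdot25^{n-3}(\varepsilon\gamma)^{-(n-3)/2}$ if $n\ge4$.

In each case comparison with (3) gives $\#\mathbb G\lesssim\Phi_n(\varepsilon,\delta)$. $\square$

## 4. Lower estimates for the number of directions

A *method with $N$ evaluations* asks for $f(q)$ at no more than $N$ unit vectors and returns a point $x$. Each vector, and the output, is a measurable function of the previous answers and of a random seed whose law does not depend on $A$. The method is *nonadaptive* if the vectors depend on the seed only. It is *$\varepsilon$-accurate on $\mathcal K_\delta$* if for every $A\in\mathcal K_\delta$ the inequality $\|x-C(A)\|\le\varepsilon R(A)$ holds with probability at least $\frac23$.

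We use the familiar device of hiding a small peak among the directions that were not examined; compare [9] for radii and [3] for Lipschitz functions. We place the peak on a truncated ball, which is a half-ball when $\delta=0$. The closer the peak is to the equator, the smaller the height needed to move the center.

Let $0<\varepsilon\le\frac1{200}$ and $0\le\delta\le\frac1{200}$. Write $x_n=(x,e_n)$, where $e_n$ is the last coordinate vector. Put $t=3\varepsilon$, $\beta=2\delta$ and

$$H=\{x\in B_1(0)\mid x_n\ge-\beta\},\qquad Z=\{u\in S\mid 72\gamma\le u_n\le\tfrac34\}.$$

For $u\in Z$ define

$$\ell=tu_n+\sqrt{1+2t\beta+t^2u_n^2}\in(1,2),\qquad H_u=\operatorname{co}\bigl(H\cup\{\ell u\}\bigr).$$

**Lemma 4.1.** *For each $u\in Z$ the sets $H$ and $H_u$ belong to $\mathcal K_\delta$, and*

$$C(H)=0,\quad R(H)=1,\qquad C(H_u)=3\varepsilon e_n,\quad R(H_u)<2.$$

*If $q\in S$ and $\|q-u\|>\sqrt{18\varepsilon u_n}$, then $(q,\cdot)$ has the same maximum and the same set of maximizers on $H$ and on $H_u$.*

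*Proof.* We have $\operatorname{co}(H\cap S)=H\supset B_\beta(0)$. The claims about $H$ follow from Proposition 1.1(a).

Put $w=u_n$. Then

$$w\ge24\max\{t,\beta\},\qquad \ell^2-2tw\ell=1+2t\beta. \tag{15}$$

Let $R_1=\sqrt{1+2t\beta+t^2}<2$. For $x\in H$ we have $\|x-te_n\|\le R_1$, with equality on $\Sigma=\{x\in S\mid x_n=-\beta\}$. By (15), also $\|\ell u-te_n\|=R_1$. Thus $H_u\subset B_{R_1}(te_n)$. We claim that

$$B_\beta(te_n)\subset\operatorname{co}\bigl(\Sigma\cup\{\ell u\}\bigr). \tag{16}$$

For $x\in B_\beta(te_n)$ put

$$\mu=\frac{x_n+\beta}{\ell w+\beta},\qquad d=\frac{x-\mu\ell u}{1-\mu}.$$

Here $0<\mu\le(t+2\beta)/w\le\frac18$. Moreover $d_n=-\beta$ and $\|d\|\le\frac87(t+\beta+\frac14)<1$. So $d\in\operatorname{co}\Sigma$, and the equality $x=(1-\mu)d+\mu\ell u$ proves (16). By Proposition 1.1(a), $C(H_u)=te_n$ and $R(H_u)=R_1$. Since $\delta R_1\le\beta$, (16) also shows that $H_u\in\mathcal K_\delta$.

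Define $\alpha\in(0,\frac\pi2)$ by $\cos\alpha=1/\ell$. By (15),

$$\alpha^2\le\tan^2\alpha=\ell^2-1=2t(w\ell+\beta)\le6tw=18\varepsilon w\le\tfrac14w^2. \tag{17}$$

If $\|q-u\|>\sqrt{18\varepsilon w}$, then $\varphi=\angle(q,u)>\alpha$. On a shortest arc of $S$ from $u$ to $q$ take the point $b$ with $\angle(b,u)=\alpha$. Then $b_n\ge w-\alpha>0$, so $b\in H$. Finally,

$$(q,b)-(q,\ell u)=\cos(\varphi-\alpha)-\frac{\cos\varphi}{\cos\alpha}=\sin(\varphi-\alpha)\tan\alpha>0.$$

Thus adding the point $\ell u$ changes neither the maximum of $(q,\cdot)$ nor its maximizers. $\square$

**Theorem 4.2.** *Let $0<\varepsilon\le\frac1{200}$ and $0\le\delta\le\frac1{200}$. If a method with $N$ evaluations is $\varepsilon$-accurate on $\mathcal K_\delta$, then*

$$N\gtrsim\Phi_n(\varepsilon,\delta).$$

*If it is also nonadaptive, then $N\gtrsim(\varepsilon\gamma)^{-(n-1)/2}$. Both estimates remain true if each answer includes the whole face $\{a\in A\mid(q,a)=f(q)\}$.*

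*Proof.* By Lemma 4.1,

$$\|C(H_u)-C(H)\|=3\varepsilon>\varepsilon R(H)+\varepsilon R(H_u).$$

Hence no output is correct for both $H$ and $H_u$. The answers for these two sets at $q$, including the faces, coincide unless $u$ belongs to

$$V(q)=\{u\in Z\mid\|q-u\|\le\sqrt{18\varepsilon u_n}\}.$$

Consider on $Z$ the measure $d\nu(u)=(\varepsilon u_n)^{-(n-1)/2}d\sigma(u)$. If $u\in V(q)$, then $|q_n-u_n|\le\frac12u_n$ by (17). So $q_n>0$ and $\frac23q_n\le u_n\le2q_n$. A nonempty set $V(q)$ therefore lies in $U(q,6\sqrt{\varepsilon q_n})$, and (4) gives

$$\nu(V(q))\lesssim\bigl(\tfrac23\varepsilon q_n\bigr)^{-(n-1)/2}\,(36\varepsilon q_n)^{(n-1)/2}\lesssim1. \tag{18}$$

On the other hand, the density of $u_n$ with respect to $\sigma$ is $\asymp1$ on $[0,\frac34]$, so

$$\nu(Z)\gtrsim\varepsilon^{-(n-1)/2}\int_{72\gamma}^{3/4}w^{-(n-1)/2}\,dw\gtrsim\Phi_n(\varepsilon,\delta). \tag{19}$$

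To check the last inequality, recall that $\gamma\le\frac1{200}$. For $n=2$ the integral is bounded below by an absolute constant. For $n=3$ it equals $\log\frac1{96\gamma}\gtrsim\log\frac1\gamma$. For $n\ge4$ it suffices to integrate over $[72\gamma,144\gamma]$.

Choose $u$ with the law $\nu/\nu(Z)$, independently of the seed. Run the method on $H$ and on $H_u$ with the same seed. Both outputs are correct with probability at least $\frac13$. The vectors $q_i$ asked in the run on $H$ are independent of $u$. If $u\notin\bigcup_iV(q_i)$, then by induction on $i$ the two runs coincide, and one of the outputs is wrong. Therefore, by (18),

$$\tfrac13\le\mathsf P\Bigl(u\in\bigcup_iV(q_i)\Bigr)\lesssim\frac N{\nu(Z)}.$$

Together with (19) this proves the first estimate.

Now let the method be nonadaptive. Fix $u\in Z$ with $u_n=72\gamma$. Let $T$ be a uniformly distributed orthogonal transformation, independent of the seed. Run the method on $TH$ and $TH_u$, which belong to $\mathcal K_\delta$. The vectors $q_i$ are independent of $T$, and $Tu$ has the law $\sigma$. By Lemma 4.1 the runs coincide unless $\|q_i-Tu\|\le36\sqrt{\varepsilon\gamma}$ for some $i$. As before, (4) gives $\frac13\lesssim N(\varepsilon\gamma)^{(n-1)/2}$. $\square$

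**Remark 4.3.** Theorem 3.3 with $\delta=0$ cannot be obtained by first computing the radius with relative error $\varepsilon^2$ and then applying a square-root estimate such as (2). The sets $B_1(0)$ and $\operatorname{co}(B_1(0)\cup\{(1+6\varepsilon^2)u\})$, $u\in S$, have radii $1$ and $1+3\varepsilon^2$. Their supporting functions differ only on a cap of radius $O(\varepsilon)$ around $u$. The preceding argument, with $u$ uniform on $S$, shows that for small $\varepsilon$ this accuracy in the radius requires $\gtrsim\varepsilon^{-(n-1)}$ values, even adaptively.

Finally, we express the results in terms of the number $N$ of values of $f$, for fixed $n$ and $N\to\infty$. On the class of all convex compact sets, the worst-case error in the center, divided by $R(A)$, has the following orders.

| | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| Guaranteed by (2) | $N^{-1/2}$ | $N^{-1/4}$ | $N^{-1/(2n-2)}$ |
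| Fixed grid (Corollary 2.3) | $N^{-1}$ | $N^{-1/2}$ | $N^{-1/(n-1)}$ |
| Adaptive grid (Theorem 3.3) | $N^{-2}$ | $N^{-1}\log N$ | $N^{-1/(n-2)}$ |

By Theorem 4.2, the second row is optimal among nonadaptive methods, and the third row is optimal among all methods.
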